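# Lagrangian Relaxation for Multicommodity Network Design: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

A network design problem is considered in which terminals are routed to their respective central sites, and a line of weight $d$ and load $x$ costs $d\,g(x)$. The cost curve $g$ is any fixed nondecreasing function with $g(0)=0$. When traffic may be split, Lagrangian relaxation gives upper and lower bounds whose ratio is at most $\rho(g)$, the supremum of the ratio of $g$ to its convex envelope. Every smaller ratio is shown to be NP-hard to attain. This holds for every $g$ in directed networks, and for every $g$ with $g(x)\geqslant\alpha x$, $\alpha>0$, in undirected networks. For unit terminals that use one path each, the same is proved with a Poisson average of $g$ in the numerator, and the result is tight when $g$ is convex or subadditive. The threshold is then $k$ for $g(x)=\lceil x/k\rceil$, and the $p$th Bell number for $g(x)=x^p$. When the admissible routes are listed explicitly, the threshold is determined for every $g$. The algorithms assume that $g$ can be evaluated and the relaxation solved in polynomial time. The hardness results need no such assumption, but they use more than one central site.

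## I. INTRODUCTION

A recurring task in the layout of communication networks is to carry the traffic of terminals $T_1,\ldots,T_n$ to their central sites over lines whose cost is not proportional to their load. A line $e$ has a weight $d_e$ and costs $d_e\,g(x_e)$ at load $x_e$. Concentrators of capacity $k$ give the curve $g(x)=\lceil x/k\rceil$. Volume discounts give concave curves, congestion gives convex ones, and many tariffs are neither.

Mirzaian [19] applied Lagrangian relaxation to the star-star concentrator location problem and obtained bounds with $\bar z/\underline z\leqslant k$. He asked whether this guarantee can be improved, and whether additional constraints or further use of the multipliers lead to better bounds. In the star-star layout there is room for improvement. For instance, if a site may hold several concentrators, the greedy covering method [9] has ratio $1+\ln k$.

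This paper takes up the same questions for general networks with several central sites, and for arbitrary cost curves. Three results are obtained.

1. With split traffic, the worst-case ratio $\rho(g)$ of the Lagrangian bounds cannot be improved for any curve $g$, unless P = NP (Theorem 4).
2. With unit terminals on single paths, every ratio below an explicit Poisson ratio $\pi(g)$ is NP-hard to attain (Theorem 5). Rounding the relaxation attains $\pi(g)$ if $g$ is convex or subadditive.
3. With explicit lists of routes, a stronger Lagrangian relaxation is optimal for every $g$ (Theorem 2).

The first two results hold in acyclic networks whose depth and number of central sites are bounded by constants. They hold in undirected networks if $g(x)\geqslant\alpha x$ for some $\alpha>0$. No line capacities are used. Where the results are tight, no polynomial-time scheme of additional constraints, multiplier adjustments, or semidefinite bounds has a better constant guarantee, unless P = NP.

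That Lagrangian duality replaces a cost by its convex envelope is classical [12, 14], and the usual mixed-integer models of piecewise linear costs give the same bound [10]. Earlier work on economies of scale measures the ratio against the size of the network (see, e.g., [3, 5, 8, 11]), and does not determine the best constant for a fixed curve. For $g(x)=x^p$, Makarychev and Sviridenko [18] obtained the Bell number as an approximation ratio for routing. The closest work is that of Paccagnan and Gairing [20]. They proved that the Poisson ratio is optimal for convex resource costs when each user chooses from an explicit list of resource sets. Theorem 2 removes the convexity from that result. Theorem 5 carries the Poisson lower bound to networks, where a terminal may use any path.

Several ingredients of the proofs are borrowed. The multi-prover test follows Feige [13], the smoothing step follows Khot [16], and Poisson laws enter reductions of this kind in [6, 20]. Andrews [3] used random networks of large girth to confine traffic to intended paths. The point of our construction is that it controls the whole distribution of line loads in a network (Theorem 3).

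## II. NOTATION AND PROBLEM FORMULATIONS

The optimal value of a problem P is written $v(\mathrm P)$. We put $[m]=\{1,\ldots,m\}$, and $Z_\lambda$ is a Poisson variable of mean $\lambda$. The distance between two random variables means the total variation distance between their laws.

A network has lines $e$ with rational weights $d_e\geqslant0$. Parallel lines are allowed. Each terminal has a site and a prescribed central site, both of which are nodes. In an undirected network, the load $x_e$ counts traffic in both directions. We minimize

$$\sum_e d_e\,g(x_e) \qquad (1)$$

under one of the following rules.

**(P1)** Each terminal has a positive rational amount of traffic, which it may divide among the simple paths from its site to its central site.

**(P2)** Each terminal has one unit of traffic and uses one such path.

**(P3)** Each terminal has one unit of traffic and uses one route from its own list. A route is a set of lines, and the lists are part of the input.

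The domain of $g$ is $D=[0,\infty)$ in P1, and $D=\{0,1,2,\ldots\}$ in P2 and P3. Throughout, $g$ is a fixed nondecreasing real function on $D$ with $g(0)=0$. Its convex envelope is

$$\check g(x)=\inf\{\mathbb E\,g(X): X\text{ takes finitely many values in }D,\ \mathbb EX=x\},\qquad x\geqslant0.$$

This function is convex and nondecreasing. It is continuous for $x>0$, and $\check g\leqslant g$ on $D$.

If $S$ is a random subset of a finite set, let $S^*$ be the random subset that contains each element independently, with the same probability as $S$ does. Define $\rho(g)$, $\pi(g)$, and $\kappa(g)$ as the least numbers not below 1 such that

$$g(x)\leqslant\rho(g)\,\check g(x)\quad\text{for all }x\in D, \qquad (2)$$

$$\mathbb E\,g(Z_\lambda)\leqslant\pi(g)\,\check g(\lambda)\quad\text{for all }\lambda>0, \qquad (3)$$

$$\mathbb E\,g(|S^*|)\leqslant\kappa(g)\,\mathbb E\,g(|S|)\quad\text{for all }S. \qquad (4)$$

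A ratio is infinite if no such number exists. The three ratios belong to P1, P2, and P3, respectively. The last is a correlation gap, a notion studied in [2].

A problem is called *hard within $r$* if it is NP-hard to distinguish instances of value at most a given $z$ from instances of value greater than $rz$. In that case no polynomial-time algorithm always produces bounds with $\underline z\leqslant v(\mathrm P)\leqslant\bar z\leqslant r\underline z$, unless P = NP.

## III. THE LAGRANGIAN RELAXATIONS AND AN APPROXIMATION PROCEDURE

This section records the upper bounds. The arguments are standard (compare [18, 19, 20]).

### A. The Relaxations

In P1 and P2, relax the equation that defines each load $x_e$ as a sum over terminals. The Lagrangian separates into shortest path problems and one-dimensional problems for the lines. Its dual is equivalent [12, 14] to

$$\min\sum_e d_e\,\check g(x_e)\quad\text{over all split routings.} \qquad (\mathrm{LD1})$$

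In P3, use a separate multiplier $\nu_{ie}$ for each terminal $i$ and line $e$. The subproblem of a line is

$$\min_S\Big[d_e\,g(|S|)-\sum_{i\in S}\nu_{ie}\Big],$$

which is solved by sorting, as in Theorem 3 of [19]. The dual is equivalent to the following linear program, denoted LD2. Choose a random route for each terminal and a random set $S_e$ of terminals for each line, so that $\Pr(i\in S_e)$ equals the probability that the route of $i$ contains $e$. Minimize $\sum_e d_e\,\mathbb E\,g(|S_e|)$. With sorting as the separation routine for its dual, LD2 is solvable by the ellipsoid method [15].

In this section only, we assume that $g$ can be evaluated and LD1 solved in polynomial time. For example, LD1 is a linear program if $\check g$ has finitely many rational linear pieces. In P2 it is also a linear program once $\check g(0),\ldots,\check g(n)$ are known.

### B. The Procedure

**Procedure ROUTE**

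*Step 1.* Solve LD1, or LD2 in the case of P3. Let $\underline z$ be its value.

*Step 2.* In P1, keep the routing found. In P2 and P3, regard it as a distribution on routes for each terminal, with the terminals independent. Fix the routes one terminal at a time, never increasing the conditional expectation of (1).

*Step 3.* Let $\bar z$ be the cost (1) of the resulting routing.

*End.*

Each load in Step 2 is a sum of independent 0–1 variables, so the expectations can be computed by dynamic programming.

**Theorem 1.** Procedure ROUTE gives valid lower and upper bounds. Whenever the ratio concerned is finite, they satisfy:

(i) $\bar z\leqslant\rho(g)\underline z$ in P1;

(ii) $\bar z\leqslant\pi(g)\underline z$ in P2, if $g$ is convex or subadditive;

(iii) $\bar z\leqslant\kappa(g)\underline z$ in P3.

*Proof.* Every feasible routing gives a solution of the relaxation of no greater cost, so $\underline z$ is a lower bound. Statements (i) and (iii) follow by applying (2) and (4) to each line.

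For (ii), let $Y$ be the random load of a line and let $\lambda=\mathbb EY>0$. It suffices to show that $\mathbb E\,g(Y)\leqslant\pi(g)\check g(\lambda)$.

Suppose $g$ is convex. Jensen's inequality for its linear interpolation gives $\mathbb E\,g(m+Z_p)\geqslant(1-p)g(m)+pg(m+1)$ for integers $m\geqslant0$ and $0\leqslant p\leqslant1$. Replacing the summands of $Y$ by Poisson variables one at a time gives $\mathbb E\,g(Y)\leqslant\mathbb E\,g(Z_\lambda)$, and (3) applies.

Suppose $g$ is subadditive. Then $\mathbb E\,g(Y)\leqslant g(1)\lambda$. For $0<\epsilon\leqslant\lambda$, convexity of $\check g$ and (3) give

$$\pi(g)\frac{\check g(\lambda)}{\lambda}\geqslant\pi(g)\frac{\check g(\epsilon)}{\epsilon}\geqslant\frac{\mathbb E\,g(Z_\epsilon)}{\epsilon}\geqslant e^{-\epsilon}g(1).$$

Letting $\epsilon\to0$, we obtain

$$g(1)\lambda\leqslant\pi(g)\check g(\lambda), \qquad (5)$$

which proves (ii). ■

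## IV. A HARD FAMILY OF ROUTE LISTS

We use the following consequence of the PCP theorem [4] and parallel repetition [21], in the regular form of [13].

*Label cover.* For every $\delta>0$ there are an alphabet $\Sigma_0$ and integers $D_1,D_2$ for which the following problem is NP-hard. The input is a bipartite graph with left degrees $D_1$ and right degrees $D_2$, and a map $p_f:\Sigma_0\to\Sigma_0$ for each edge $f$. A labeling of the vertices satisfies $f$ if $p_f$ sends the label of its left end to the label of its right end. One must distinguish the YES case, in which some labeling satisfies all edges, from the NO case, in which no labeling satisfies more than a fraction $\delta$ of them.

**Lemma 1.** Fix $s\geqslant1$ and $\delta>0$. A label cover instance can be converted in polynomial time into disjoint sets $V_1,\ldots,V_s$ of *agents*, an alphabet $\Sigma$, and a list of *tests*. A test $\tau$ has an agent $v_j(\tau)\in V_j$ and a map $p_{\tau j}:\Sigma\to\Sigma$ for each $j\in[s]$. Every agent is in exactly $\Delta$ tests. The numbers $\Delta$ and $q=|\Sigma|$ depend only on $s$ and $\delta$, and the following hold.

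(i) For each $v\in V_j$ and labels $a\neq a'$, at most a fraction $\delta$ of the tests of $v$ have $p_{\tau j}(a)=p_{\tau j}(a')$.

(ii) In the YES case, some labeling $A$ of the agents makes the $s$ values $p_{\tau j}(A(v_j(\tau)))$ equal in every test.

(iii) In the NO case, for every labeling and every $j\neq j'$, the values for $j$ and $j'$ are equal in at most a fraction $\delta$ of the tests.

*Proof.* Let $J=\lceil1/\delta\rceil$ and $\Sigma=\Sigma_0^J$. Each $V_j$ is a copy of the set of $J$-tuples of left vertices. A test is specified by a position $m\in[J]$, a left vertex for each other position, a right vertex $y$, and a sequence $f_1,\ldots,f_s$ of edges at $y$, not necessarily distinct. The agent $v_j(\tau)$ has the left end of $f_j$ in position $m$ and the specified vertices elsewhere. The map $p_{\tau j}$ applies $p_{f_j}$ in position $m$ and leaves the other positions unchanged.

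Each agent is in $D_1D_2^{s-1}$ tests for each $m$. Two distinct labels can have the same image only if $m$ is the only position in which they differ. This proves (i). For (ii), use a satisfying labeling in every position.

For (iii), fix $m$ and the vertices in the other positions. The $m$th coordinates of the labels in $V_j$ and $V_{j'}$ give two labelings $A_1,A_2$ of the left vertices. Label each right vertex by choosing a random edge $f$ at it and applying $p_f$ to the $A_2$-label of the left end. Label the left vertices by $A_1$. The expected fraction of satisfied edges equals the probability that the values for $j$ and $j'$ agree in position $m$. Hence that probability is at most $\delta$. ■

Now let $\Omega$ be a nonempty finite list of subsets of $[s]$, with repetitions allowed. A *base line* is a pair $b=(\tau,h)$, where $\tau$ is a test and $h$ is any of the $|\Omega|^q$ maps from $\Sigma$ to the entries of $\Omega$. For $v\in V_j$ and $a\in\Sigma$, the *base route* $(v,a)$ is the set

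$$\{(\tau,h):\ v=v_j(\tau),\ \ j\in h(p_{\tau j}(a))\}. \qquad (6)$$

For a uniformly random $h$, the values of $h$ at distinct labels are independent uniform entries of $\Omega$.

**Lemma 2.** Let $b=(\tau,h)$ be a uniformly random base line.

(i) In the YES case, each agent can choose one base route so that the load of $b$ is distributed as the size of a uniform entry of $\Omega$.

(ii) In the NO case, suppose that each $j$ belongs to a fraction $\lambda/s$ of the entries of $\Omega$. For each agent $v$, let $z_v$ be any probability distribution on $\Sigma$. Activate every base route $(v,a)$ independently with probability $z_v(a)$. Then the number of active routes containing $b$ is within distance $s^2\delta+\lambda^2/s$ of $Z_\lambda$.

*Proof.* (i) Use the labeling of Lemma 1(ii). All agents of $\tau$ evaluate $h$ at the same label, and the load is the size of the resulting set.

(ii) Say that a collision occurs if two distinct active routes $(v_j(\tau),a)$ and $(v_{j'}(\tau),a')$ have $p_{\tau j}(a)=p_{\tau j'}(a')$. For fixed $j\ne j'$, the expected number of such pairs is at most $\delta$. This follows from Lemma 1(iii), applied to a random labeling drawn from the $z_v$. For $j=j'$ the same bound follows from Lemma 1(i). Thus a collision has probability at most $s^2\delta$.

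Condition on $\tau$ and on the active routes, and suppose there is no collision. By (6), the active routes of the agents of $\tau$ contain $b$ independently, each with probability $\lambda/s$. So the number in question is within $s^2\delta$ of the number obtained by keeping each of these active routes independently with probability $\lambda/s$.

Given only $\tau$, the latter number is a sum of independent 0–1 variables with means $(\lambda/s)z_{v_j(\tau)}(a)$. These means add up to $\lambda$, and none exceeds $\lambda/s$. By Le Cam's inequality [17], the distance of such a sum from $Z_\lambda$ is at most the sum of the squares of the means, hence at most $\lambda^2/s$. ■

**Theorem 2.** For every cost curve $g$, problem P3 is hard within every $r$ with $1\leqslant r<\kappa(g)$.

*Proof.* By (4), there is a random subset $S$ of some $[s]$ with $\mathbb E\,g(|S^*|)>r\,\mathbb E\,g(|S|)$. By continuity its probabilities may be taken rational, so that $S$ is a uniform entry of a list $\Omega$. Take the agents as terminals, their base routes as the lists, and the base lines as lines of weight 1.

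In the YES case, Lemma 2(i) gives an average cost of $\mathbb E\,g(|S|)$ per line. In the NO case, a choice of routes is a labeling. In all but a fraction $s^2\delta$ of the tests its $s$ values are distinct, and the load of $(\tau,h)$ is then distributed as $|S^*|$. The average cost is therefore at least $(1-s^2\delta)\,\mathbb E\,g(|S^*|)$. A sufficiently small $\delta$ proves the theorem. ■

## V. A HARD FAMILY OF NETWORKS

If the base routes were drawn directly as paths, a terminal could switch between them at every shared line. We prevent this by taking many copies and connecting them through permutations. The next theorem is the main technical result.

**Theorem 3.** Let $X$ be a random variable with finitely many non-negative integer values, rational probabilities, and mean $\lambda>0$. Let $\eta>0$. For a suitable $\delta$, a label cover instance can be converted in polynomial time into an acyclic network with unit terminals and a set $M$ of lines, called *trunks*, with the following properties.

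(i) In the YES case, there is a routing on directed paths in which the load of a uniformly random trunk is distributed as $X$. At most $2\lambda|M|$ other lines are used, each by one terminal.

(ii) In the NO case, give each terminal any one simple path to its central site, ignoring directions. Then every nondecreasing function $\psi$ with values in $[0,1]$ satisfies

$$\frac1{|M|}\sum_{u\in M}\psi(x_u)\ \geqslant\ \mathbb E\,\psi(Z_\lambda)-\eta-\frac{\eta}{|M|}\sum_e x_e. \qquad (7)$$

If all the paths are directed, the last term may be omitted.

(iii) Directed paths have bounded length. The central sites can be merged into a bounded number of nodes without changing the directed routings. Both bounds depend only on $X$ and $\eta$.

### A. The Construction

The permutations are supplied by the following lemma, which is proved in Appendix A. A word in permutations and their inverses is *reduced* if no letter is adjacent to its own formal inverse.

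**Lemma 3.** Let $Q,R,L$ be positive integers and let $\theta,\theta'>0$, with $R\geqslant8Q^2/\theta^2$. There are an integer $N$ and permutations $\sigma_{ct}$ of $[N]$, for $c\in[Q]$ and $t\in[R]$, such that:

(i) For all $S_1,\ldots,S_Q\subseteq[N]$ and uniformly random $(t,w)\in[R]\times[N]$, the set $\{c:\sigma_{ct}^{-1}(w)\in S_c\}$ is within distance $\theta$ of the random set that contains each $c$ independently with probability $|S_c|/N$.

(ii) At most $\theta'N$ points are fixed by some nonempty reduced word of length at most $L$.

The constants are chosen in the following order. Put $\theta=\eta/5$. Take an integer $s\geqslant\lambda^2/\theta$ that is at least the largest value of $X$, and put $\delta=\theta/s^2$. Let $\Omega$ represent a uniformly random subset of $[s]$ of random size $X$. Each $j$ then belongs to a fraction $\lambda/s$ of the entries. Form the base lines and base routes of Section IV. Every base route has exactly $\Delta|\Omega|^q\lambda/s\geqslant1$ lines.

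An *incidence* is a triple $(v,a,b)$ with $b$ in the base route $(v,a)$. Color the incidences so that any two with a common agent or a common base line have different colors. Give the base lines numbered *stages* so that any two on a common base route have different stages. All degrees involved are bounded, so greedy coloring does both with a constant number $Q$ of colors and stages. Put

$$\beta=\max\{\lceil1/\eta\rceil,3Q\},\qquad R=\big\lceil\max\{8Q^2/\theta^2,\ \lambda\beta/\theta\}\big\rceil,$$

$$W=R\,\Delta|\Omega|^q\lambda/s,\qquad K=\beta W.$$

Apply Lemma 3 with $L=4K+1$ and $\theta'=\theta/\lambda$. The permutations do not depend on the label cover instance, so the reduction is deterministic.

The terminals are the pairs $i=(v,w)$, where $v$ is an agent and $w\in[N]$. Terminal $i$ has its own site $i^-$ and central site $i^+$, called its *ends*. The trunks are the triples $u=(b,t,w)$, where $b$ is a base line, $t\in[R]$, and $w\in[N]$. Trunk $u$ is a line from a new node $u^-$ to a new node $u^+$.

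Terminal $(v,w)$ has one *option* for each label $a$. This option contains the trunks

$$(b,\ t,\ \sigma_{ct}(w)),\qquad b\text{ in the base route }(v,a),\quad t\in[R], \qquad (8)$$

where $c$ is the color of $(v,a,b)$. List these trunks as $u_1,\ldots,u_W$, in lexicographic order of (stage of $b$, $t$). Add $W+1$ new lines, called the *links* of the option:

$$i^-\to u_1^-,\qquad u_1^+\to u_2^-,\qquad\ldots,\qquad u_W^+\to i^+.$$

Each option is now a directed path. Since there are $\Delta|V_1|$ tests, the number $n$ of terminals satisfies

$$nW=\lambda|M|. \qquad (9)$$

The pair (stage, $t$) increases from trunk to trunk along every directed path. Hence the network is acyclic, and a directed path has at most $2QR+1\leqslant K$ lines.

### B. Short Paths

Let $I$ be the undirected graph whose nodes are the terminals, options, and trunks, with each option joined to its terminal and to its trunks. Call a terminal *regular* if the nodes of $I$ within distance $2K$ of it induce a tree.

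**Lemma 4.** At most $\theta n/\lambda$ terminals are not regular.

*Proof.* Suppose $(v,w)$ is not regular. A breadth-first tree and one further edge give a closed walk in $I$ from $(v,w)$, of length at most $4K+1$, that never reverses its preceding step. The walk visits a trunk, since $I$ without the trunks is a forest.

Follow the index in $[N]$ along the walk. By (8), a step from an option to a trunk applies some $\sigma_{ct}$, and a step from a trunk to an option applies an inverse. The other steps preserve the index. We obtain a nonempty word that fixes $w$.

Two consecutive letters come from distinct edges of $I$, either at the same trunk or at options of the same terminal. By the coloring rule, such edges have different pairs $(c,t)$. Thus the word is reduced, and Lemma 3(ii) applies. ■

**Lemma 5.** Let $i$ be regular, and let $\Gamma$ be a simple path from $i^-$ to $i^+$ with at most $K$ lines, directions being ignored. Then $\Gamma$ contains all but at most $\beta$ trunks of some option of $i$.

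*Proof.* Map both ends of each terminal or trunk to its node in $I$. Map each link to the corresponding two-step walk through its option. The image of $\Gamma$ lies in the tree $\mathcal T$ around $i$.

We first prove the following claim. Let $\Gamma'$ be a subpath of $\Gamma$ that joins the two ends of a terminal or trunk $u$, and that begins with a link of an option $o$. Then $\Gamma'$ contains all $W+1$ links of $o$, in cyclic order.

Indeed, the links of $o$ join the $W+1$ neighbors of $o$ in a cycle. Distinct neighbors of $o$ in $\mathcal T$ lie in distinct components of $\mathcal T-o$. The image of $\Gamma'$ can change component only by a link of $o$, and it starts and ends at $u$. So the links of $o$ that it uses form a nonempty closed walk on this cycle with no repeated link. Such a walk goes once around the cycle, which proves the claim.

Apply the claim to $\Gamma$ itself. It uses all links of one option of $i$, in order. Between consecutive links it runs from $u_j^-$ to $u_j^+$. If this portion is not the trunk $u_j$, it begins with a link, and by the claim it has at least $W+1$ lines. The portions are disjoint, so at most $K/(W+1)\leqslant\beta$ trunks are missed. ■

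### C. Proof of Theorem 3

(i) Let every terminal $(v,w)$ use the option whose label is chosen for $v$ in Lemma 2(i). Since each $\sigma_{ct}$ is a permutation, trunk $(b,t,w)$ has the same load as the base line $b$. Each link belongs to one option. The number of links used is $n(W+1)\leqslant2\lambda|M|$, by (9).

(ii) Call a path *long* if it has more than $K$ lines. To each regular terminal whose path is not long, assign the option given by Lemma 5. Assign arbitrary options to the other terminals. Let $Y_u$ be the number of assigned options that contain trunk $u$, and let $z_v(a)$ be the fraction of the terminals $(v,w)$ that are assigned label $a$.

Fix a base line $b$. For each incidence $(v,a,b)$, of color $c$, put

$$S_c=\{w:(v,w)\text{ is assigned label }a\}.$$

These colors are distinct. Put $S_c=\emptyset$ for the remaining colors. By (8),

$$Y_{(b,t,w)}=|\{c:\sigma_{ct}^{-1}(w)\in S_c\}|.$$

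Lemma 3(i) shows that, for random $(t,w)$, this number is within $\theta$ of the number of active routes through $b$ in the experiment of Lemma 2(ii). Now average over $b$. For a uniformly random trunk $u$, the distance of $Y_u$ from $Z_\lambda$ is at most

$$\theta+s^2\delta+\lambda^2/s\leqslant3\theta. \qquad (10)$$

If $x_u<Y_u$, then some terminal's path misses the trunk $u$ of its assigned option. There are at most $\sum_e x_e/K$ long paths. By Lemmas 4 and 5, the number of trunks with $x_u<Y_u$ is at most

$$n\beta+\frac{\theta n}{\lambda}W+\frac WK\sum_e x_e\ \leqslant\ 2\theta|M|+\eta\sum_e x_e. \qquad (11)$$

Here we used (9), $W\geqslant R\geqslant\lambda\beta/\theta$, and $W/K\leqslant\eta$. On every other trunk, $\psi(x_u)\geqslant\psi(Y_u)$. Since $5\theta=\eta$, inequalities (10) and (11) give (7). Directed paths are never long, so for them the last term does not arise.

(iii) Degrees and directed path lengths are bounded. Thus each site reaches a bounded number of central sites, and each central site is reached from a bounded number of sites. Color the terminals with a bounded number of colors so that distinct $i,j$ differ whenever $j^+$ is reachable from $i^-$. Merge the central sites of each color. No line leaves a central site, so every directed path from $i^-$ to its merged central site was already a path to $i^+$. ■

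## VI. THE APPROXIMATION THRESHOLDS OF P1 AND P2

The next two theorems apply to each of the following classes of instances.

**(D)** Directed acyclic networks in which the path lengths and the number of central sites are bounded by a constant that depends on $g$ and $r$.

**(U)** Undirected networks, provided that $g(x)\geqslant\alpha x$ on $D$ for some $\alpha>0$.

**Theorem 4.** For every cost curve $g$, problem P1 is hard within every $r$ with $1\leqslant r<\rho(g)$, in class (D) and in class (U).

*Proof.* Choose $\xi>0$ with $g(\xi)>r\check g(\xi)$. Since $\check g$ is continuous at $\xi$, there is a finitely valued $X_0\geqslant0$ with

$$\mathbb EX_0>\xi,\qquad r\,\mathbb E\,g(X_0)<g(\xi).$$

Perturb its probabilities to rationals and round its values slightly down to rationals. Both inequalities persist, since $g$ is nondecreasing. Put $\gamma=1-\xi/\mathbb EX_0>0$, and choose $\epsilon>0$ with

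$$r\,[\mathbb E\,g(X_0)+\epsilon]<(1-\epsilon)g(\xi). \qquad (12)$$

Choose a positive integer $m$ such that $X=mX_0$ is integral and $\lambda=\mathbb EX$ satisfies $\lambda^{-1/2}\leqslant\gamma\epsilon/2$.

In class (D), put $d_0=B=0$. In class (U), choose a rational $d_0\in(0,1]$ with $2\lambda d_0\,g(1/m)\leqslant\epsilon$, and put $B=m\,g(\xi)/(\alpha d_0)$. Apply Theorem 3 with $\eta(1+B)\leqslant\gamma\epsilon/2$. Give each terminal traffic $1/m$, each trunk weight 1, and each link weight $d_0$. In class (D), merge the central sites as in Theorem 3(iii). In class (U), forget the directions.

In the YES case, the optimal cost is at most $[\mathbb E\,g(X_0)+\epsilon]\,|M|$.

In the NO case, suppose a split routing costs less than $(1-\epsilon)g(\xi)|M|$. Let $y_e$ be $m$ times its load on $e$. In class (U), the cost is at least $(\alpha d_0/m)\sum_e y_e$, so that $\sum_e y_e\leqslant B|M|$.

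Let each terminal choose one path at random, in proportion to its traffic on that path. The expected number of chosen paths through $e$ is $y_e$. Apply (7) to each outcome, with the concave function $\psi(y)=\min\{y/\lambda,1\}$. Note that

$$1-\mathbb E\,\psi(Z_\lambda)\leqslant\mathbb E|Z_\lambda-\lambda|/\lambda\leqslant\lambda^{-1/2}.$$

Taking expectations in (7) and using Jensen's inequality, we get

$$\frac1{|M|}\sum_{u\in M}\psi(y_u)\geqslant1-\lambda^{-1/2}-\eta(1+B)\geqslant1-\gamma\epsilon.$$

A trunk whose load is below $\xi$ has $\psi(y_u)<1-\gamma$. Hence at most $\epsilon|M|$ trunks have load below $\xi$. The remaining trunks alone cost at least $(1-\epsilon)g(\xi)|M|$, a contradiction. The theorem now follows from (12). ■

**Theorem 5.** For every cost curve $g$, problem P2 is hard within every $r$ with $1\leqslant r<\pi(g)$, in class (D) and in class (U).

*Proof.* By (3) and monotone convergence, there are $H>0$ and a finitely valued integer variable $X\geqslant0$, of mean $\lambda>0$, such that

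$$r\,\mathbb E\,g(X)<A,\qquad\text{where }A=\mathbb E\min\{g(Z_\lambda),H\}.$$

Since $A$ is continuous in $\lambda$, we may take the probabilities of $X$ to be rational. Choose $\epsilon>0$ with $r[\mathbb E\,g(X)+\epsilon]<A-\epsilon$.

In class (D), put $d_0=B=0$. In class (U), choose a rational $d_0\in(0,1]$ with $2\lambda d_0\,g(1)\leqslant\epsilon$, and put $B=A/(\alpha d_0)$. Apply Theorem 3 with $H\eta(1+B)\leqslant\epsilon$. Give the trunks weight 1 and the links weight $d_0$, and merge central sites or forget directions as before.

In the YES case, the optimal cost is at most $[\mathbb E\,g(X)+\epsilon]\,|M|$. In the NO case, suppose a routing costs less than $(A-\epsilon)|M|$. In class (U) this implies $\sum_e x_e\leqslant B|M|$. Inequality (7), with $\psi=\min\{g,H\}/H$, then gives

$$\sum_{u\in M}g(x_u)\geqslant[A-H\eta(1+B)]\,|M|\geqslant(A-\epsilon)|M|,$$

a contradiction. ■

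Some growth condition is necessary in class (U). For $g(x)=\min\{x,1\}$ we have $\pi(g)=\infty$, while the undirected P2 is the Steiner forest problem, which has a 2-approximation [1].

## VII. SOME EXAMPLES

Table I lists thresholds that follow from Theorems 1, 4, and 5. Procedure ROUTE attains each entry. Every smaller ratio is NP-hard to attain, in both directed and undirected networks.

**TABLE I.** Exact approximation thresholds.

| Problem | Cost curve | Threshold |
|---|---|---|
| P1 | $\min\{ax,\ f+bx\}$, with $a>b>0$, $f>0$ | $a/b$ |
| P1 | $x$ for $x\leqslant1$, and $\lceil x\rceil$ for $x>1$ | $2$ |
| P2 | $\lceil x/k\rceil$, with $k$ a positive integer | $k$ |
| P2 | $x^2$ | $2$ |
| P2 | $x^3$ | $5$ |
| P2 | $x^p$, with $p$ a positive integer | the Bell number $\mathbb E Z_1^p$ |

In the first two rows the envelopes are $bx$ and $x$, respectively.

For subadditive $g$ with $g(1)>0$, we have $\pi(g)=\sup_{\ell\geqslant1}\ell g(1)/g(\ell)$. One inequality follows from (5). The other follows from $\mathbb E\,g(Z_\lambda)\leqslant g(1)\lambda$ and $\check g(\lambda)\geqslant\lambda\inf_{\ell\geqslant1} g(\ell)/\ell$. This gives the third row.

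For $g(x)=x^p$, the ratio in (3) is largest at $\lambda=1$. If $\lambda\leqslant1$, it equals $\mathbb E(Z_\lambda+1)^{p-1}$, which is nondecreasing in $\lambda$. If $\lambda\geqslant1$, it is at most $\mathbb E(Z_\lambda/\lambda)^p$. In a Poisson process $Z_\lambda/\lambda=\mathbb E[Z_1\mid Z_\lambda]$, so Jensen's inequality bounds this by $\mathbb EZ_1^p$.

## VIII. CONCLUDING REMARKS

The approximation threshold of directed network design with split traffic has been determined for every cost curve, and it equals the guarantee of the simplest Lagrangian relaxation. The same holds in undirected networks under a linear growth condition, and for unit terminals under convex or subadditive costs. In particular, the factor $k$ of [19] is the exact threshold for the curve $\lceil x/k\rceil$ once general networks with several central sites are allowed. The theorems give no lower bound for the star-star layout itself. The following questions are not settled here.

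(i) What is the threshold of P2 when $g$ is neither convex nor subadditive? Theorem 5 shows only that it is at least $\pi(g)$.

(ii) For which curves is $\rho(g)$ still the threshold of P1 when there is a single central site? Our construction uses the destinations to tell the terminals apart.

(iii) What are the thresholds in undirected networks when $g$ grows more slowly than linearly?

## APPENDIX A (PROOF OF LEMMA 3)

Choose the $QR$ permutations independently and uniformly. We show that each of the two properties holds with probability tending to 1 as $N\to\infty$.

(i) Fix $S_1,\ldots,S_Q$ and a family $\mathcal F$ of subsets of $[Q]$. Let $\Phi$ be the fraction of pairs $(t,w)$ for which $\{c:\sigma_{ct}^{-1}(w)\in S_c\}\in\mathcal F$. For each $(t,w)$, the $Q$ points $\sigma_{ct}^{-1}(w)$ are independent and uniform. Thus $\mathbb E\Phi$ is the probability of $\mathcal F$ under the independent law in the lemma.

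Exchanging two values of one permutation changes $\Phi$ by at most $2/(RN)$. Reveal the $QRN$ values one at a time. The completions after two possible outcomes of a step are matched by one such exchange, so the martingale differences are at most $2/(RN)$. Azuma's inequality gives

$$\Pr(|\Phi-\mathbb E\Phi|>\theta)\leqslant2\exp\Big(-\frac{\theta^2RN}{8Q}\Big)\leqslant2e^{-QN}.$$

There are $2^{QN}2^{2^Q}$ choices of the sets and of $\mathcal F$. The total failure probability therefore tends to 0.

(ii) We use the exposure argument of Broder and Shamir [7]. Fix a point and a nonempty reduced word of length at most $L$. Apply the letters in turn, revealing values of the permutations only when needed. As long as the points visited are distinct, the next value has not yet been revealed, because the word is reduced. That value is uniform among at least $N-L$ points, of which at most $L$ have been visited. So the word fixes the starting point with probability at most $L^2/(N-L)$.

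The number of words does not depend on $N$. Hence the expected fraction of points fixed by some word tends to 0, and Markov's inequality completes the proof. ■

## References

[1] A. Agrawal, P. Klein, and R. Ravi, When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* **24** (1995) 440–456.

[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, Price of correlations in stochastic optimization. *Operations Res.* **60** (2012) 150–162.

[3] M. Andrews, Hardness of buy-at-bulk network design. In *Proc. 45th IEEE Symposium on Foundations of Computer Science* (2004).

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems. *J. ACM* **45** (1998) 501–555.

[5] B. Awerbuch and Y. Azar, Buy-at-bulk network design. In *Proc. 38th IEEE Symposium on Foundations of Computer Science* (1997).

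[6] S. Barman, O. Fawzi, and P. Fermé, Tight approximation guarantees for concave coverage problems. In *Proc. 38th Symposium on Theoretical Aspects of Computer Science* (2021).

[7] A. Broder and E. Shamir, On the second eigenvalue of random regular graphs. In *Proc. 28th IEEE Symposium on Foundations of Computer Science* (1987).

[8] Y. Chen, S. Li, and Z. Liang, Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037 (2025).

[9] V. Chvátal, A greedy heuristic for the set-covering problem. *Math. Operations Res.* **4** (1979) 233–235.

[10] K. L. Croxton, B. Gendron, and T. L. Magnanti, A comparison of mixed-integer programming models for nonconvex piecewise linear cost minimization problems. *Management Sci.* **49** (2003) 1268–1273.

[11] G. Even, G. Kortsarz, and W. Slany, On network design problems: Fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms* **1** (2005) 74–101.

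[12] J. E. Falk, Lagrange multipliers and nonconvex programs. *SIAM J. Control* **7** (1969) 534–545.

[13] U. Feige, A threshold of ln *n* for approximating set cover. *J. ACM* **45** (1998) 634–652.

[14] A. M. Geoffrion, Lagrangean relaxation for integer programming. *Math. Programming Study* **2** (1974) 82–114.

[15] M. Grötschel, L. Lovász, and A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* **1** (1981) 169–197.

[16] S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *Proc. 43rd IEEE Symposium on Foundations of Computer Science* (2002).

[17] L. Le Cam, An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* **10** (1960) 1181–1197.

[18] K. Makarychev and M. Sviridenko, Solving optimization problems with diseconomies of scale via decoupling. *J. ACM* **65** (2018), Article 42.

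[19] A. Mirzaian, Lagrangian relaxation for the star-star concentrator location problem: Approximation algorithm and bounds. *Networks* **15** (1985) 1–20.

[20] D. Paccagnan and M. Gairing, In congestion games, taxes achieve optimal approximation. In *Proc. 22nd ACM Conference on Economics and Computation* (2021).

[21] R. Raz, A parallel repetition theorem. *SIAM J. Comput.* **27** (1998) 763–803.
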